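# Limits of Differentially Private Graph Coloring under a Degree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Wu, Nguyen and Srinivasan color $n$-vertex graphs of maximum degree $\Delta$ under edge differential privacy, using about $\Delta/\log n$ colors and logarithmic defectiveness. They ask whether more colors reduce the defectiveness, and whether the guarantee of their iterative sampling algorithm extends from $d$-inductive graphs to all graphs. We answer both questions, for pure privacy with fixed $\epsilon>0$, and we determine the best leading constant for their palette when $\log n\ll\Delta\le n^{o(1)}$.

In that range the optimal defectiveness is $(\kappa+o(1))\log n$, where $\kappa>1$ solves $\kappa\log\kappa+(\epsilon-1)(\kappa-1)=1$. The mechanism attaining it is not known to be efficient. For all $n>\Delta\ge 2(k+1)$, the optimal palette for defectiveness $k$ has size $\Theta(\min\{n,\Delta n^{1/(k+1)}\}/(k+1))$. Finally, we construct $d$-inductive graphs with $d=n^{\Omega(1)}$ on which iterative sampling has defectiveness at least $d/8$ with probability $1-o(1)$, for every processing order chosen in advance.

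## 1 Introduction

A coloring is $k$-defective if no vertex has more than $k$ neighbors of its own color. Without privacy, the trade-off between palette and defectiveness is classical. Every graph of maximum degree $\Delta$ has a $\lfloor\Delta/C\rfloor$-defective coloring with $C$ colors [7], and cliques show that this is best possible.

Under edge differential privacy (DP), the output distribution may depend only weakly on each edge. Xie, Wu, Nguyen and Srinivasan [9] give two private algorithms with $C\approx\Delta/\log n$ colors. The first, $M_{Unctr}$, starts from a random coloring and resamples each vertex once by the exponential mechanism. On a $d$-inductive graph, processed in a suitable order, it has defectiveness $O(\log n/\epsilon+d)$. The second has logarithmic defectiveness on all graphs. Their experiments favor $M_{Unctr}$. They close by asking whether its guarantee holds for arbitrary graphs, and whether a larger palette allows smaller defectiveness.

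**Our Contributions.** Fix $\epsilon>0$.

- **The optimal constant (Theorem 3.4).** Suppose that $\Delta=o(n)$, $1\ll C\le n^{o(1)}$ and $C=O(\Delta/\log n)$. We determine the optimal defectiveness of $\epsilon$-DP mechanisms up to an additive $o(\log n)$. When $C\ll\Delta/\log n$, it is $\Delta/C+(1+o(1))\log n/\epsilon$. When $C\sim\Delta/\log n$ and $\epsilon=1$, it is about $1.763\log n$. For comparison, random coloring gives about $e\log n$, and the general bound of [9] is at least $26\log n$ for the same total privacy budget.
- **Larger palettes (Theorem 3.2).** For all $n>\Delta\ge2(k+1)$, we determine the optimal palette for defectiveness $k$ up to a constant factor. Colorings that ignore the edges attain it.
- **A counterexample (Theorems 4.2–4.4).** The additive term $d$ in the guarantee for $M_{Unctr}$ is necessary, up to a constant factor, for $d$ between $\log^2n$ and a small power of $n$. This holds even if the order is chosen with knowledge of the graph. For a fixed public order, the worst-case defectiveness lies between $n^{1-e^{-\epsilon/2}-o(1)}$ and $n^{\epsilon/2+o(1)}$. These exponents agree to first order as $\epsilon\to0$.

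The lower bounds for general mechanisms come from one switching argument. We draw a random graph, observe the output coloring, and add just enough monochromatic edges at one vertex to spoil it. Privacy makes the spoiled outcome not too unlikely, and the spoiled outcome nearly identifies the vertex. The choice of vertex therefore contributes a factor close to $n$.

### 1.1 Related Work

The closest work is by Christiansen, Rotenberg, Steiner and Vlieghe [1]. They show that random coloring gives defectiveness $O(\log n)$ with $O(\Delta/\log n+1/\epsilon)$ colors. They also prove a lower bound of $\Omega(\log n/(\log C+\log\Delta))$ for mechanisms with polynomially small failure probability, and ask what polynomially many colors can achieve. The idea of adding a monochromatic star and applying group privacy is theirs. They apply it to the empty graph, and the resulting bound is only $\Omega(1)$ when $\Delta=n^{\Omega(1)}$. Dhulipala et al. [2] study private coloring in terms of arboricity, a different parameter.

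Our lower bound is related to packing arguments [6] and to the switching method of combinatorial enumeration. Fan and Zou [4] also hide a single recoverable witness by a local edit, to prove lower bounds for densest subgraph and correlation clustering. Our matching upper bound is an exponential mechanism [8], analyzed by the induction that underlies the Lovász Local Lemma and its distributional form [3, 5].

**Table 1.** Defectiveness for fixed $\epsilon$. The first two rows assume $1\ll C\le n^{o(1)}$ and $\Delta=o(n)$. The third assumes $\log n\le\Delta\le n/\log n$.

| Palette | Earlier lower bound | Optimum (this paper) |
|---|---|---|
| $C\ll\Delta/\log n$ | $\lfloor\Delta/C\rfloor$ (cliques) | $\Delta/C+(1+o(1))\log n/\epsilon$ |
| $C\sim\Delta/\log n$ | $(1-o(1))\log n$ (cliques) | $(\kappa+o(1))\log n$ |
| $C=\Theta(\Delta)$ | $\Omega(\log n/\log\Delta)$ [1] | $(1+o(1))\log n/\log\log n$ |

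## 2 Preliminaries

### 2.1 Privacy and Probability Tools

Graphs are simple and have a public vertex set $V$ of size $n$.

**Definition 2.1.** A mechanism $M$ is $\epsilon$-DP if $\Pr[M(G)=c]\le e^\epsilon\Pr[M(G')=c]$ for every coloring $c:V\to\mathbb N$ and all graphs $G,G'$ that differ in one edge.

For graphs that differ in $t$ edges, the factor becomes $e^{\epsilon t}$. Define
$$\psi_\mu(t)=\int_0^t\log(1+u/\mu)\,du=(\mu+t)\log(1+t/\mu)-t,\qquad \psi_\infty=0 .$$

**Lemma 2.2 (Chernoff bounds).** Let $X$ be a sum of independent $[0,1]$-valued variables with $\mathbb EX\le\mu$. For $t\ge0$,
$$\Pr[X\ge\mu+t]\le e^{-\psi_\mu(t)}\le e^{-t^2/(2\mu+t)},\qquad \Pr[X\le\mathbb EX-t]\le e^{-t^2/(2\mu)}.$$

### 2.2 Defective Coloring

Let $s(v,a)$ be the number of neighbors of $v$ with color $a$, and let $\mathrm{def}(v)=s(v,c(v))$. A coloring is *$(C,k)$-defective* if it uses at most $C$ colors and $\mathrm{def}(v)\le k$ for all $v$. A graph is *$d$-inductive* if its vertices can be ordered so that each has at most $d$ earlier neighbors.

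**Definition 2.3.** Given $n,\Delta,\epsilon$, the pair $(C,k)$ is *achievable* if some $\epsilon$-DP mechanism outputs a $(C,k)$-defective coloring with probability at least $1/2$ on every graph of maximum degree at most $\Delta$. Let $C^*(k)$ be the least achievable $C$ for a given $k$. Let $k^*(C)$ be the least achievable $k$ for a given $C$.

The mechanism may know all these parameters. Our lower bounds also cover mechanisms that choose their palette from the data. The next estimate is essentially Lemma 3.2 of [9].

**Lemma 2.4.** Let $v$ have degree at most $D$, and let it draw $a\in[C]$ with probability proportional to $e^{-\beta s(v,a)}$, where $\beta>0$. Then color $a$ has probability at most $e^{\beta(D/C-s(v,a))}/C$. Consequently, $\mathbb E\,e^{\beta s(v,a)}\le e^{\beta D/C}$.

*Proof.* By Jensen's inequality, $\sum_a e^{-\beta s(v,a)}\ge Ce^{-\beta D/C}$. ∎

### 2.3 Notation

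Logarithms are natural. We write $L=\log n$ and $\lambda=\Delta/C$. Unless stated otherwise, asymptotics are for $n\to\infty$ with $\epsilon$ fixed, and $f\ll g$ means $f=o(g)$.

## 3 Optimal private defective coloring

### 3.1 A switching lemma

Fix an $\epsilon$-DP mechanism $M$, a graph $H$, a family $\mathcal F$ of edge sets disjoint from $H$, and a number $z>0$. Draw $R\in\mathcal F$ with probability proportional to $z^{|R|}$, and let $c=M(H\cup R)$. For each coloring $c$, fix a set $A_c\subseteq V$ that depends only on $c$.

Suppose that $c$ is $k$-defective on $H\cup R$. For $v\in A_c$, define the following.

- The gap is $t_v=k+1-\mathrm{def}(v)$.
- The number $j_v$ counts the edges of $R$ from $v$ to vertices of $A_c$ with color $c(v)$.
- A *switch at $v$* is a set $S\subseteq A_c\setminus\{v\}$ of $t_v$ non-neighbors of $v$, all of color $c(v)$, such that $R\cup\{vu:u\in S\}\in\mathcal F$.

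The *weight* of $v$ is
$$w_v=\#\{\text{switches at }v\}\cdot(ze^{-\epsilon})^{t_v}\Big/\binom{j_v+t_v}{t_v}.$$
If every $t_v$-subset of some set of at least $N'\ge t_v$ vertices is a switch at $v$, then
$$w_v\ge\prod_{i=1}^{t_v}\frac{ze^{-\epsilon}(N'-t_v)}{j_v+i}.\tag{1}$$

**Lemma 3.1.** Let $\tau\ge1$ be an integer and let $Q>0$. Let $\mathcal G$ be the event that $c$ is $k$-defective and $\sum_{v\in A_c:\,t_v\le\tau}w_v\ge Q$. Then $\Pr[\mathcal G]\le\tau(\tau+1)/Q$.

*Proof.* Let $P$ be the joint law of $(R,c)$. A switch $S$ at $v$ turns $R$ into a set $R'$ with $t_v$ more edges. By privacy, $P(R',c)\ge(ze^{-\epsilon})^{t_v}P(R,c)$. Summing over $(R,c)\in\mathcal G$, over $v$ with $t_v\le\tau$, and over switches $S$ at $v$, we get
$$Q\Pr[\mathcal G]\le\sum_{(R,c,v,S)}P(R',c)\Big/\binom{j_v+t_v}{t_v}.$$

Fix a pair $(R',c)$ that occurs on the right. A switch changes the defectiveness only on $S\cup\{v\}$. So at most $\tau+1$ vertices have defectiveness $k+1$ in $(R',c)$, and $v$ is one of them. Given $v$, the number $j'=j_v+t_v$ is determined by $(R',c)$. There are at most $\tau$ choices for $t_v$, and then at most $\binom{j'}{t_v}$ choices for $S$. These choices determine $R$.

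The total coefficient of $P(R',c)$ is therefore at most $\tau(\tau+1)$. Since $P$ sums to one, the lemma follows. ∎

### 3.2 Larger palettes

**Theorem 3.2.** Let $k\ge0$, $h=k+1$ and $n>\Delta\ge2h$. For every $\epsilon\ge0$,
$$\frac{\min\{n,\;e^{-\epsilon}\Delta n^{1/h}\}}{2^{12}\,h}\;\le\; C^*(k)\;\le\;\left\lceil\frac{\min\{n,\;2e\Delta n^{1/h}\}}{h}\right\rceil .$$

*Proof.* A fixed partition into classes of size at most $h$ is always $k$-defective. A uniformly random coloring fails with probability at most $n\binom\Delta hC^{-h}\le n(e\Delta/(hC))^h$. This is at most $1/2$ when $C\ge2e\Delta n^{1/h}/h$. Neither coloring looks at the edges, so the upper bound follows.

Now let $(C,k)$ be achievable. We may assume $C\le n/(16h)$. The clique $K_{\Delta+1}$ forces $C\ge\Delta/h$, so we may also assume $n^{1/h}>32$.

Take $H$ empty, $A_c=V$ and $z=\Delta/(16n)$. Let $\mathcal F$ consist of the graphs of maximum degree at most $\Delta$. As $\mathcal F$ is closed under edge deletion, each edge lies in $R$ with probability at most $z$. The expected degree sum is thus at most $\Delta n/16$. Call a vertex *light* if its degree is at most $\Delta/2$. By Markov's inequality, at least $n/2$ vertices are light with probability at least $3/4$. With probability at least $1/4$, this holds and $c$ is $(C,k)$-defective. Consider such an outcome.

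Put $N=n/(4C)\ge4h$. Colors with fewer than $N$ light vertices cover at most $n/4$ light vertices. So at least $n/4$ light vertices $v$ have at least $N-h$ light non-neighbors of their own color. Any $t_v$ of these form a switch, because $t_v\le h\le\Delta/2$. Since $j_v+t_v=h$, inequality (1) gives
$$w_v\ge\min\{1,\xi\}^h,\qquad\text{where }\ \xi=\frac{ze^{-\epsilon}N}{2h}=\frac{e^{-\epsilon}\Delta}{128\,Ch}.$$
Lemma 3.1 with $\tau=h$ now yields
$$\min\{1,\xi\}^h\le 16h(h+1)/n\le32^h/n<1.$$
Hence $\xi\le32n^{-1/h}$, which is the claimed bound. ∎

**Corollary 3.3.** If $L\le\Delta\le n/L$ and $C=\Theta(\Delta)$, then $k^*(C)=(1+o(1))L/\log L$.

*Proof.* Fix $\delta\in(0,1)$. If $h\sim(1-\delta)L/\log L$, then $n^{1/h}/h\to\infty$ and $n/h\gg\Delta$, so $C^*(k)\gg\Delta$. If $h\sim(1+\delta)L/\log L$, then $n^{1/h}/h\to0$, so $C^*(k)\ll\Delta$. ∎

### 3.3 The optimal constant

**Theorem 3.4.** Fix $\epsilon>0$. Suppose that $\Delta=o(n)$, $C\to\infty$, $C=n^{o(1)}$ and $\lambda/L\to x\in(0,\infty]$. Let $\sigma>0$ be the solution of $\psi_x(\sigma)+\epsilon\sigma=1$. Then
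$$k^*(C)=\frac{\Delta}{C}+(\sigma+o(1))\log n .$$

For $x=\infty$ we get $\sigma=1/\epsilon$. For $x=1$, the number $\kappa=1+\sigma$ solves the equation in the abstract. In the defining equation, $\psi_x(\sigma)$ is the large-deviation cost of the excess under random coloring. Privacy allows a further cost of $\epsilon$ for each edge above $\Delta/C$.

#### 3.3.1 Lower Bound

Fix $0<\sigma'<\sigma$ and put $k=\lfloor\lambda+\sigma'L\rfloor$. We show that every $\epsilon$-DP mechanism succeeds with probability $o(1)$ on some graph of maximum degree at most $\Delta$. By continuity, there are constants $y\in(0,x)$ and $\delta>0$ such that
$$\Lambda:=\epsilon(\sigma'+2\delta)+\int_0^{\sigma'+2\delta}\log\Big(1+\frac{\delta+u}{y}\Big)du<1 .$$

*The input.* Set
$$\mu=yL,\qquad q=\lfloor\Delta-\mu C-LC^{2/3}\rfloor,\qquad n'=q\lfloor n/q\rfloor,\qquad N=\lceil n'/C\rceil,\qquad p=\mu/N.$$
Then $q/C=\lambda-\mu-o(L)$, so $q\ge1$ for large $n$. Also $n'\ge n/2$, $N=n^{1-o(1)}$ and $k=o(N)$.

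Let $H$ consist of $n'/q$ disjoint $q$-cliques on a set $V'$ of $n'$ vertices. Put each remaining pair of $V'$ into $R$ independently with probability $p$. This is the setting of Section 3.1, with $z=p/(1-p)$ and with $\mathcal F$ the family of all sets of such pairs.

Let $\rho=\delta/(4(y+\sigma'+\delta))$. We claim that the following hold with probability $1-o(1)$.

- **(P1)** $H\cup R$ has maximum degree at most $\Delta$.
- **(P2)** Whenever $A\subseteq V'$ has size $N$ and $H[A]$ has maximum degree at most $k$, all but at most $2\rho N$ vertices of $R[A]$ have degree within $\delta L$ of $\mu$.

For (P1), a degree in $R$ has mean at most $\mu C$. It exceeds $\mu C+LC^{2/3}$ with probability $e^{-\Omega(LC^{1/3})}=o(1/n)$.

If (P2) fails for $A$, then there is a set $S\subseteq A$ of at least $\rho N$ vertices whose degrees all deviate by more than $\delta L$ in the same direction. For fixed $A$ and $S$, the sum of these degrees is a sum of independent $[0,2]$-valued variables. Each vertex lies in between $N-1-k$ and $N-1$ available pairs of $A$, so the mean is $|S|(\mu-o(L))$. By Lemma 2.2, the deviation has probability $e^{-\Omega(LN)}$. There are at most $\binom{n'}N2^N\le(2eC)^N=e^{o(LN)}$ pairs $(A,S)$, which proves the claim.

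*The weights.* If $c$ uses at most $C$ colors, let $A_c$ be a monochromatic $N$-subset of $V'$. Otherwise let $A_c$ be empty. Suppose that (P2) holds and that $c$ is $(C,k)$-defective.

Let $g_v$ be the degree of $v$ in $H[A_c]$. By Cauchy–Schwarz over the cliques, the average of $g_v$ is at least $Nq/n'-1\ge\lambda-\mu-o(L)$. Also $g_v\le k\le\lambda+\sigma'L$. Let $f$ be the fraction of $A_c$ with $g_v\ge\lambda-\mu-\delta L$. Then
$$\lambda-\mu-o(L)\le\lambda-\mu-\delta L+f\,(y+\sigma'+\delta)L,$$
so $f\ge3\rho$ for large $n$. By (P2), at least $\rho N$ of these vertices also satisfy $|j_v-\mu|\le\delta L$.

Each such vertex has $\mathrm{def}(v)\ge g_v+j_v\ge\lambda-2\delta L$, and hence $t_v\le\tau:=\lfloor(\sigma'+2\delta)L\rfloor+1$. It has at least $N-1-k$ non-neighbors in $A_c$. By (1),
$$w_v\ge\prod_{i=1}^{\tau}\frac{(1-o(1))\,e^{-\epsilon}\mu}{\mu+\delta L+i}=n^{-\Lambda-o(1)}.$$
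Here we extended the product from $t_v$ to $\tau$, which is allowed because every factor is less than one.

Apply Lemma 3.1 with $Q=\rho Nn^{-\Lambda-o(1)}=n^{1-\Lambda-o(1)}$. The probability that (P2) holds and $c$ is $(C,k)$-defective is at most $\tau(\tau+1)/Q=o(1)$. So the success probability is $o(1)$ even after conditioning on (P1), and it is $o(1)$ for some graph that satisfies (P1). ∎

#### 3.3.2 The Matching Mechanism and Its Privacy

For an integer $T\ge0$, let $D_T(G,c)$ be the least number of edges whose deletion from $G$ makes $c$ $T$-defective.

> **Mechanism $M_T$.** Given $G$, output $c\in[C]^V$ with probability proportional to $\exp(-\epsilon D_T(G,c))$.

**Lemma 3.5.** $M_T$ is $\epsilon$-DP.

*Proof.* Adding an edge increases $D_T$ by $0$ or $1$. Each unnormalized probability, and hence also their sum, is multiplied by a factor in $[e^{-\epsilon},1]$. Each output probability is therefore multiplied by a factor in $[e^{-\epsilon},e^\epsilon]$. ∎

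#### 3.3.3 Utility Analysis

Fix $\sigma''>\sigma$, put $K=\lambda+\sigma''L$, and let $G$ have maximum degree at most $\Delta$. It suffices to choose $T$ so that $\Pr[\mathrm{def}(v)\ge K]=o(1/n)$ for every $v$.

*The case $x=\infty$.* Take $T=0$, so that $D_T$ counts monochromatic edges. Given all other colors, $v$ has color $a$ with probability proportional to $e^{-\epsilon s(v,a)}$. Lemma 2.4 and Markov's inequality give $\Pr[\mathrm{def}(v)\ge K]\le n^{-\epsilon\sigma''}=o(1/n)$.

*The case $x<\infty$.* Here $\Delta=O(CL)=n^{o(1)}$. Choose $\delta\in(0,\sigma'')$ with $\psi_x(\sigma'')+\epsilon(\sigma''-\delta)>1$, and take $T=\lceil\lambda+\delta L\rceil$. Write $\Pr_0$ and $\mathbb E_0$ for a uniformly random coloring. For $U\subseteq V$, define
$$F_U=\exp(-\epsilon D_T(G[U],c)),\qquad Z(U)=\mathbb E_0F_U .$$
The variable $F_U$ depends only on the colors in $U$, and it does not increase when $U$ grows.

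**Lemma 3.6.** Let $\eta=1/(2\Delta^2)$. For large $n$ and all $u\in U\subseteq V$, we have $Z(U)\ge(1-\eta)Z(U\setminus\{u\})$.

*Proof.* We use induction on $|U|$. Let $\mathcal B$ be the event that $u$ or one of its neighbors has defectiveness above $T$ in $G[U]$. By Lemma 2.2,
$$\Pr\nolimits_0[\mathcal B]\le(\Delta+1)e^{-\psi_\lambda(\delta L)}=n^{-\Omega(1)}\le\eta/2 .$$
This event depends only on the colors in the ball $B$ of radius two around $u$ in $G[U]$, and $|B\setminus\{u\}|\le\Delta^2$.

Outside $\mathcal B$, a set of deletions that works for $G[U\setminus\{u\}]$ also works for $G[U]$, so $F_U=F_{U\setminus\{u\}}$. Hence
$$Z(U\setminus\{u\})-Z(U)\le\mathbb E_0[\mathbf 1_{\mathcal B}F_{U\setminus B}]=\Pr\nolimits_0[\mathcal B]\,Z(U\setminus B).$$
By induction, $Z(U\setminus\{u\})\ge(1-\eta)^{\Delta^2}Z(U\setminus B)\ge Z(U\setminus B)/2$. The claim follows. ∎

Let $S$ consist of $v$ and its neighbors. If $\mathrm{def}(v)\ge K$, then at least $K-T$ edges at $v$ must be deleted, in addition to those needed inside $V\setminus S$. In that case $F_V\le e^{-\epsilon(K-T)}F_{V\setminus S}$. The event $\mathrm{def}(v)\ge K$ depends only on the colors in $S$, and Lemma 3.6 gives $Z(V\setminus S)\le2Z(V)$. Therefore, under $M_T$,
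$$\Pr[\mathrm{def}(v)\ge K]\le2e^{-\epsilon(K-T)}\Pr\nolimits_0[\mathrm{def}(v)\ge K]\le n^{-\epsilon(\sigma''-\delta)-\psi_x(\sigma'')+o(1)}=o(1/n).$$
This completes the proof of Theorem 3.4. ∎

## 4 Iterative sampling on arbitrary graphs

In this section $\Delta$ is the exact maximum degree of the input, $\beta=\epsilon/2$ and $b=1-e^{-\beta}$. Algorithm 1 of [9] is as follows.

> **Mechanism $M_{Unctr}$.**
> 1. Let $C$ be $(\Delta+\mathrm{Lap}(1/\epsilon))/L$, rounded up to a positive integer.
> 2. Color the vertices independently and uniformly from $[C]$.
> 3. Process each vertex $v$ once, recoloring it $a$ with probability proportional to $e^{-\beta s(v,a)}$ under the current coloring.

An *order* for Step 3 may be random and may depend on the graph and on $C$, but it is chosen before any colors are drawn. If $\Delta\ge L^2$, then $C=(1+o(1))\Delta/L$ with probability $1-o(1)$. We condition on such a value of $C$ and on the order. Different components of the graph then evolve independently.

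### 4.1 A graph on which every order fails

The cause of failure is a color that is missing from a large common neighborhood. All vertices that share this neighborhood move to the missing color, even if one of their neighbors has already committed to it.

**Lemma 4.1.** Let $C$ be sufficiently large in terms of $\epsilon$. Let $m$ be even, with $\nu:=m/C\ge(4/b)\log C$. Run Steps 2 and 3 on $K_{m,m,m}$ in any fixed order. With probability at least $e^{-(8+\epsilon)\nu}$, the first vertex processed ends with defectiveness at least $m/4$.

*Proof.* In this proof, $o(1)$ refers to $C\to\infty$, which forces $\nu\to\infty$.

Let $v$ be the first vertex and let $A$ be its part. Stop the process as soon as one of the other two parts has had $m/2$ vertices processed. Call that part $B$, with processed half $B_1$ and unprocessed half $B_2$. Let $W$ be the third part, and let $W_0\subseteq W$ consist of $m/2$ vertices that are still unprocessed. These sets depend only on the order.

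Fix a color $a$ and put $j=\lceil2\nu\rceil$. Let $r(a')$ count the vertices of $W_0$ with initial color $a'$, and let $\Phi=\sum_{a'\ne a}e^{-\beta r(a')}$. We bound the probabilities of four successive events.

*(i) Initially, color $a$ appears on exactly $j$ vertices, all in $B_2$.* This has probability
$$\binom{m/2}{j}C^{-j}\Big(1-\frac1C\Big)^{3m-j}\ge\Big(\frac{\nu}{2j}\Big)^j\Big(1-\frac1C\Big)^{3m}=e^{-(2\log4+3+o(1))\nu}.$$

*(ii) $\Phi\le2/C$.* Given (i), the colors in $W_0$ are independent and uniform over the other $C-1$ colors. Thus
$$\mathbb E\Phi=(C-1)\Big(1-\frac b{C-1}\Big)^{m/2}\le Ce^{-b\nu/2}\le\frac1C .$$
So (ii) has conditional probability at least $1/2$. Fix an initial coloring that satisfies (i) and (ii).

*(iii) Vertex $v$ chooses $a$.* This has probability at least $e^{-\beta j}/C=e^{-(\epsilon+o(1))\nu}/C$.

*(iv) Before the stop, no other vertex of $A\cup W$ chooses $a$, and at least $m/4$ vertices of $B_1$ choose $a$.* A vertex of $A\cup W$ has degree $2m$ and sees $j\ge2m/C$ copies of $a$ in $B_2$. By Lemma 2.4, it chooses $a$ with probability at most $1/C$, whatever has happened earlier. The first requirement therefore holds with probability at least $(1-1/C)^{2m}$.

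As long as the first requirement has not failed, a vertex of $B_1$ has exactly one neighbor of color $a$, namely $v$. It also sees the initial colors of $W_0$. It therefore misses $a$ with probability at most $e^\beta\Phi\le2e^\beta/C$. The probability that the first requirement holds and the second fails is at most $2^{m/2}(2e^\beta/C)^{m/4}\le e^{-m}$. So (iv) has conditional probability at least
$$(1-1/C)^{2m}-e^{-C\nu}=e^{-(2+o(1))\nu}.$$

On these four events, $v$ and at least $m/4$ of its neighbors have final color $a$. The intersections are disjoint for different $a$. Summing over the $C$ colors gives probability at least $e^{-(2\log4+5+\epsilon+o(1))\nu}$, and $2\log4+5<8$. ∎

**Theorem 4.2.** Fix $\epsilon>0$ and let $\alpha=b/(5(10+\epsilon))$. Let $d$ be a multiple of $4$ with $L^2\le d\le n^\alpha$. There is a $d$-inductive graph on $n$ vertices, of maximum degree $O(d)$, on which $M_{Unctr}$ has defectiveness at least $d/8$ with probability $1-o(1)$ under every order.

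*Proof.* Put $m=d/2$ and $\Delta=\lceil(10+\epsilon)m\rceil$. Take a star with $\Delta$ leaves, as many disjoint copies of $K_{m,m,m}$ as fit on the remaining vertices, and isolated vertices. This graph is $d$-inductive and contains at least $n^{1-\alpha}/2$ copies.

We have $C\to\infty$, $\log C\le\alpha L$ and $\nu=(1+o(1))L/(10+\epsilon)$. Hence Lemma 4.1 applies. Each copy independently contains a vertex of defectiveness at least $d/8$ with probability at least $n^{-1+2/(10+\epsilon)-o(1)}$. Since $2/(10+\epsilon)>\alpha$, some copy does so with probability $1-o(1)$. ∎

### 4.2 The worst-case exponent

The privacy proof in [9] uses an order that does not depend on the edges. If that order is deterministic, the exponent can be much larger.

**Theorem 4.3.** Fix $\epsilon>0$ and $0<\theta<1-e^{-\epsilon/2}$. For every fixed permutation of $V$, there is a graph on which $M_{Unctr}$, run in that order, has defectiveness at least $n^{\theta-o(1)}$ with probability $1-o(1)$.

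*Proof.* Choose $\gamma\in(\theta/b,1)$ and put $\Delta=\lceil n^\theta\rceil$. A gadget is a complete bipartite graph with sides $B$ and $X\cup W$, where
$$|B|=\lfloor\Delta/L^2\rfloor,\qquad|X|=\lfloor\Delta/L\rfloor,\qquad|W|=\lfloor\gamma\Delta\rfloor .$$
Take a star with $\Delta$ leaves, $\Theta(n/\Delta)$ disjoint gadgets, and isolated vertices. Label each gadget so that $X$ is processed first, then $B$, then $W$.

Fix a gadget and a color $a$. With probability $n^{-\gamma+o(1)}$, color $a$ is initially absent from $B\cup W$. Define $\Phi$ as in Lemma 4.1, with $W$ in place of $W_0$. Its conditional mean is at most $Ce^{-b|W|/C}=n^{\theta-b\gamma+o(1)}$. So $\Phi\le1/L$ with conditional probability $1-o(1)$. In that case $a$ is the only color absent from $W$, so these events are disjoint for different $a$.

Given such an initial coloring, the vertices of $X$ choose $a$ independently, each with probability between $1/C$ and $1/(C-|B|)$. Since $|X|\sim C$ and $|B|=o(C)$, exactly one of them does so with probability $e^{-1}+o(1)$. Each vertex of $B$ then misses $a$ with probability at most $e^\beta/L$. By Markov's inequality, at least half of $B$ chooses $a$ with probability $1-o(1)$.

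Summing over $a$, a gadget has defectiveness at least $|B|/2$ with probability at least $Cn^{-\gamma-o(1)}$. The gadgets are independent, and the expected number of such gadgets is at least $n^{1-\gamma-o(1)}\to\infty$. ∎

**Theorem 4.4.** Fix $\epsilon>0$. On every graph and under every order, $M_{Unctr}$ has defectiveness at most $n^{\epsilon/2+o(1)}$ with probability $1-o(1)$.

*Proof.* We may assume $\Delta\ge L^2$, so that $\lambda=(1+o(1))L$. By Lemma 2.4, except with probability $n^{-2}$, vertex $v$ chooses a color currently held by at most $\lambda+2L/\beta$ of its neighbors. By the same lemma, each later neighbor chooses that color with conditional probability at most $e^{\beta\lambda}/C$. The number that do so is dominated by a binomial variable of mean at most $\lambda e^{\beta\lambda}$. It is thus at most $2\lambda e^{\beta\lambda}+6L=n^{\epsilon/2+o(1)}$, except with probability $n^{-2}$. A union bound over $v$ finishes the proof. ∎

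**Remark.** On the graphs of Theorems 4.2 and 4.3, the initial random coloring has defectiveness $O(\log n)$ with probability $1-o(1)$. The polynomial defectiveness is created by the resampling. The examples are asymptotic and rely on rare events, so they are consistent with the experiments in [9].

## 5 Conclusion

For fixed $\epsilon$ and $\log n\ll\Delta\le n^{o(1)}$, the defectiveness in [9] can be lowered to $(\kappa+o(1))\log n$ with the same palette, and no further. For $\Delta\ge2(k+1)$, reading the edges saves at most a factor $O(e^\epsilon)$ in the worst-case palette. The logarithmic guarantee for iterative sampling does not extend to arbitrary graphs under any order chosen in advance.

Two questions remain. We do not know a polynomial-time mechanism that attains the constant in Theorem 3.4. We also do not know the optimal constant when $C$ is a power of $n$, where the union bound for (P2) no longer applies.
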